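# What Dual Random Projection Learns from a Few Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual random projection (DuRP) learns a distance metric by computing dual variables from randomly projected triplets and applying them to the original triplets. Its known guarantees need many projections. Yet it was reported to work with ten, and often to outperform the exact solution it is meant to approximate. We determine what it computes in this regime. For fixed data, and for losses that include the hinge, DuRP is close to a surrogate that keeps a few dominant directions, replaces the rest of the data by Gaussian noise, and weights each triplet by the expected slope of its loss. The bound is independent of the regularization parameter. When the Euclidean margins average to nearly zero, the output reduces to the plain mean of the constraint matrices. For a broad class of data we locate, up to logarithmic factors, the number of projections at which this stops. As consequences, DuRP returns the between-class scatter on Gaussian mixtures, it can find a metric that the exact solution misses at every regularization level, and its accuracy is not monotone in the number of projections.

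## 1. Introduction

Distance metric learning (DML) fits a Mahalanobis distance to comparisons between examples, and is widely used in ranking and nearest neighbor classification (Weinberger and Saul, 2009; Chechik et al., 2010). With $d$ features the metric has order $d^2$ entries, which makes optimization expensive. Learning the metric on an $m$-dimensional random projection is much cheaper, but confines it to a random subspace.

Qian et al. (2015a) proposed DuRP to remove this restriction. It solves the dual of the projected problem and uses the dual variables as weights on the unprojected constraints. They prove that DuRP recovers the optimal metric when $m$ exceeds the rank of the data by a logarithmic factor, and they bound the dual error for smooth losses. Neither result covers their experiments, which use the hinge loss, data with flat spectra in up to $1{,}000$ dimensions, and $m=10$. In those experiments, ten projections are about as good as fifty, and DuRP ranks better than the unprojected solver on four of six datasets. The authors suspect an implicit regularization and leave it for future work.

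A metric learned and evaluated in the same ten dimensions ranks worse than the Euclidean distance. So the projection destroys most of the useful information, yet the dual variables computed from it still give a good metric. We therefore ask: *what does DuRP compute when $m$ is far too small for recovery?* Our answer has three parts.

- DuRP is close to a noise-injected surrogate. If $r$ dominant directions are kept, the surrogate has at most $r(r+1)/2+1$ unknowns (Theorem 1).
- If the Euclidean margins are balanced and $m$ is small, almost all dual variables are nearly equal, whatever the loss and the regularization. A lower bound for each dataset shows where this ends (Theorem 2).
- These results yield explicit models in which one projection suffices, in which DuRP beats the whole regularization path of the exact problem, and in which more projections hurt (Propositions 3–5).

The main technical step is a small-ball estimate that holds simultaneously for all quadratic forms of the projected data. A direct union bound over the $m^2$ parameters of a form would limit $m$ to the square root of the effective dimension. By exposing the projection along the eigenvectors of the form, we allow $m$ to be nearly linear in it.

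Section 2 reviews related work. Section 3 defines the surrogate and states the main theorems. Section 4 applies them to three models, and Section 5 concludes. Proofs are in the appendices.

## 2. Related Work

Dual random projection was introduced for linear classification by Zhang et al. (2013) and applied to DML by Qian et al. (2015a,b). Wang et al. (2016) analyze it together with the Hessian sketch. Lacotte and Pilanci (2020) interpret dual recovery as a gradient step, give bounds for adaptive sketches and nonsmooth losses, and show that small oblivious sketches cannot recover the optimum in general. Palias and Kabán (2023) bound the error of a metric that stays in the projected space. We instead identify the output of dual recovery when it may be far from the optimum.

For quadratic objectives and unstructured sketches, the effect of a small sketch is known to be additional ridge regularization (LeJeune et al., 2022), and the risk can show double descent in the sketch size (Bach, 2024). Gaussian comparison handles other convex losses when the objective depends bilinearly on the primal and dual variables through a Gaussian matrix (Thrampoulidis et al., 2015). These tools do not apply directly here, since the sketch $A\mapsto R^\top AR$ is quadratic in $R$. Proposition 4 shows that its effect is not a change of the ridge parameter. The view of noise injection as regularization goes back at least to Bishop (1995).

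Our surrogate rests on the observation of Diaconis and Freedman (1984) that most projections of spread-out data look Gaussian. For all bounded Lipschitz test functions this holds, in general, only up to dimension of order $\log d/\log\log d$ (Meckes, 2012). Dasgupta et al. (2006) obtain uniformity over balls, up to roughly the square root of the effective dimension. Using a small-ball estimate in place of strong convexity follows Mendelson (2015).

## 3. Dual Random Projection with Few Projections

Let $(x_i^t,x_j^t,x_k^t)$, $t=1,\dots,N$, be fixed triplets in $\mathbb R^d$, $d\ge2$, where $x_i^t$ should be closer to $x_j^t$ than to $x_k^t$. Triplets may share points. Put
$$u_t=x_i^t-x_k^t,\qquad v_t=x_i^t-x_j^t,\qquad A_t=u_tu_t^\top-v_tv_t^\top .$$
Call a loss $\ell$ *admissible* if it is convex, nonincreasing, $1$-Lipschitz and differentiable at $0$. The hinge loss $(1-z)_+$ and the logistic loss are admissible. For $\lambda>0$, the exact solution $M_*$ minimizes
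$$\frac\lambda2\|M\|_F^2+\frac1N\sum_t\ell(\langle M,A_t\rangle)\tag{1}$$
over symmetric matrices.

Let $R\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries, and let $\widehat S$ solve (1) with $\widehat A_t=R^\top A_tR$ in place of $A_t$. Up to sign, the dual optima of the projected problem are the vectors $\widehat\beta\in[0,1]^N$ with
$$\widehat\beta_t\in-\partial\ell(\langle\widehat S,\widehat A_t\rangle),\qquad \lambda\widehat S=\frac1N\sum_t\widehat\beta_t\widehat A_t.\tag{2}$$
DuRP forms $\widehat M=\frac1{\lambda N}\sum_t\widehat\beta_tA_t$ and outputs $\Pi(\widehat M)$. Here $\Pi$ is the projection onto the positive semidefinite (PSD) cone, which is nonexpansive in Frobenius norm. Our results hold for every dual optimum. The letters $c,C$ denote positive absolute constants.

### 3.1 A Noise-Injected Surrogate

Fix a subspace $V$ of dimension $r\ge0$, for example the span of the leading principal components. Let $Q$ be the projector onto $V^\perp$, and put $R_V=(I-Q)R$. Write $\mathbb E_\perp$ for expectation over $QR$ with $R_V$ held fixed.

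Under $\mathbb E_\perp$, the pair $(R^\top u_t,R^\top v_t)$ is $(R_V^\top u_t,R_V^\top v_t)$ plus Gaussian noise. The noise is independent across the $m$ coordinates, and its $2\times2$ covariance is the Gram matrix of $(Qu_t,Qv_t)$ divided by $m$.

> **Algorithm 1: Noise-injected surrogate of DuRP**
>
> 1. **Input:** the triplets, the subspace $V$ and the matrix $R_V$.
> 2. Find the symmetric minimizer $S^\circ$ of $\frac\lambda2\|S\|_F^2+\frac1N\sum_t\mathbb E_\perp\ell(\langle S,\widehat A_t\rangle)$.
> 3. Set $\phi_t=\mathbb E_\perp\beta_t^\circ$, where $\beta^\circ_t=-\ell'(\langle S^\circ,\widehat A_t\rangle)$.
> 4. **Output:** $\Pi(M^\circ)$, where $M^\circ=\frac1{\lambda N}\sum_t\phi_tA_t$.

Let $H\subseteq\mathbb R^m$ be the row space of $R_V$. The objective in Step 2 is strictly convex and invariant under conjugation by orthogonal matrices that fix $H$ pointwise. Hence
$$S^\circ=S_H\oplus sI_{H^\perp}$$
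for a symmetric matrix $S_H$ on $H$ and a scalar $s$.

For $V=\{0\}$, the surrogate is deterministic and Step 2 is a convex problem in the single variable $s$. Given $s$, the weight of a triplet then depends only on the three side lengths of its triangle.

### 3.2 Main Theoretical Results

Assume $w_t=\|QA_tQ\|_F>0$ for all $t$, and let $\bar w$ be the mean of the $w_t$. Define
$$\pi_t=\frac{w_t}{N\bar w},\qquad B_t=\frac{A_t}{w_t},\qquad D_t=QB_tQ.$$
For $b\in\mathbb R^N$, write $\|b\|_p=(\sum_t\pi_t|b_t|^p)^{1/p}$. The Euclidean norm is $|\cdot|$. Let $P_t$ be the projector onto $\operatorname{span}(Qu_t,Qv_t)$.

The following quantities measure how spread out the data are outside $V$:
$$\sigma=\max_{\|b\|_2\le1}\Big\|\sum_t\pi_tb_tD_t\Big\|_F,\qquad \omega_j=\Big\|\sum_t\pi_tP_t^{\otimes j}\Big\|_{\rm op}.$$
Let $\sigma_+$ be defined like $\sigma$ with $B_t$ in place of $D_t$, and put
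$$\theta=\sum_t\pi_t\|B_t-D_t\|_F^2,\qquad \zeta=\sqrt{\omega_3+\omega_1\theta}.$$
For independent triplets with isotropic Gaussian residuals, $\sigma$, $\omega_1$ and $\sqrt{\omega_3}$ are all of order at most $1/d+\sqrt{(\log d)/N}$ (Appendix C).

**Theorem 1.** *Let $\ell$ be admissible, $\lambda>0$ and $0<\delta\le1/2$. Put $L=\log(d/\delta)$ and*
$$\eta=\sqrt{(r+1)/\delta}\;L^2\big(\sqrt{m\omega_1}+m\sigma+m\zeta\big).$$
*With probability at least $1-\delta$,*
$$\|\widehat\beta-\beta^\circ\|_1\le C\eta^{1/3},\qquad \frac\lambda{\bar w}\,\|\Pi(\widehat M)-\Pi(M^\circ)\|_F\le C\Big(\sigma_+\eta^{1/6}+\frac\zeta{\sqrt\delta}\Big).$$

The proof is in Appendix A. In contrast to recovery guarantees, these bounds improve as $m$ decreases, and they do not deteriorate as $\lambda\to0$.

The factor $\lambda/\bar w$ only fixes the scale of the metric. On this scale, every choice of weights in $[0,1]^N$ gives a matrix of norm at most $\sigma_+$. The second bound therefore gives a small relative error when $\eta$ is small, $\zeta\ll\sigma_+$, and the rescaled $\Pi(M^\circ)$ has norm comparable to $\sigma_+$. It is not informative when nearly all weights vanish.

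Next take $V=\{0\}$, so that $\theta=0$ and $\sigma_+=\sigma$. Let
$$\bar A=\frac1N\sum_tA_t,\qquad \nu=\frac{\|\bar A\|_F}{\bar w}\le\sigma,\qquad \tau=\frac{|\operatorname{tr}\bar A|}{\bar w}.$$
Since $\operatorname{tr}A_t=|u_t|^2-|v_t|^2$, the number $\tau$ measures the average Euclidean margin.

**Theorem 2.** *Let $V=\{0\}$, let $\delta$ and $L$ be as above, and put $\eta_0=\delta^{-1/2}L^2(\sqrt{m\omega_1}+m\sigma+\sqrt m\,\tau)$.*

*(a) With probability at least $1-\delta$, simultaneously for all $\lambda>0$ and all admissible losses,*
$$\|\widehat\beta-\beta_0\mathbf 1\|_1\le C\eta_0^{1/3},\qquad\|\lambda\widehat M-\beta_0\bar A\|_F\le C\bar w\sigma\eta_0^{1/6},$$
*where $\beta_0=-\ell'(0)$.*

*(b) For the hinge loss, $m\ge2$ and $0<\lambda\le c\|\bar A\|_F^2$, with probability at least $0.9$,*
$$\|\widehat\beta-\mathbf 1\|_2\ge\frac{c\,\nu}{\sigma+\omega_1+1/m}.$$

The proof is in Appendix B. Consider any dataset with $\nu\asymp\sigma$ and $\omega_1+\tau^2=O(\sigma)$. For $m\ll1/(\sigma\log^4d)$, DuRP with the hinge loss returns a multiple of $\bar A$ with vanishing relative error, so the optimization could be skipped. For $m\ge1/\sigma$ and small $\lambda$, the weights are bounded away from $\mathbf 1$. The transition is thus at $m=1/\sigma$, up to logarithmic factors.

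When $\tau=0$ we have $S^\circ=0$, so part (b) also shows that the term $m\sigma$ in Theorem 1 is necessary.

## 4. Case Studies

We apply the theorems to three models. The results are proved in Appendix C; we report no experiments. The loss is the hinge, $\cos$ denotes the cosine in the Frobenius inner product, and limits of random quantities are in probability.

### 4.1 Comparison with Plain Random Projection

Consider a fixed number $q\ge2$ of classes $\mathcal N(\mu_a,\Sigma_W)$ with
$$\sum_a\mu_a=0,\qquad\max_a|\mu_a|^2=\rho,\qquad\operatorname{tr}\Sigma_W=1,\qquad\|\Sigma_W\|_{\rm op}\le\rho.$$
Independently for each triplet, choose a uniform ordered pair of distinct classes. Draw $x_i,x_j$ from the first and $x_k$ from the second, all independently. Let $\Sigma_B=\frac1q\sum_a\mu_a\mu_a^\top$ be the between-class scatter.

**Proposition 3.** *Let $d\to\infty$ with $\rho\log^4d\to0$, $N\rho^2/\log d\to\infty$ and $N\le d^{O(1)}$.*

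*(a) If $m\rho\log^4d\to0$, then $\cos(\Pi(\widehat M),\Sigma_B)\to1$ uniformly in $\lambda$, whereas $\sup_{S\neq0}\cos(RSR^\top,\Sigma_B)\to0$.*

*(b) Suppose $\Sigma_W=I/d$ and $\rho d\to\infty$, and let $V$ be the span of the means. If $m\le\min(\sqrt{d/\rho},\sqrt N)/\log^5d$, then $\|\widehat\beta-\beta^\circ\|_1\to0$ and $\lambda\|\Pi(\widehat M)-\Pi(M^\circ)\|_F/\rho\to0$.*

Part (a) includes $m=1$. It also exposes a limitation: the limit ignores $\Sigma_W$, even when within-class directions are as strong as the signal.

By Theorem 2(b), with $\lambda=1/N$ the weights move away from $\mathbf 1$ at $m\asymp1/\rho$. Part (b) describes them through this transition, provided $\rho d$ and $\rho^2N$ exceed $\log^{11}d$.

### 4.2 Comparison with the Exact Solution

The mean $\bar A$ is also the direction of $M_*$ for large $\lambda$. One might therefore guess that projection merely increases $\lambda$. The following constructed example shows otherwise.

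Let $e,p_1,p_1',\dots,p_N,p_N'$ be an orthonormal basis, with $N$ a multiple of ten, and let $\epsilon=N^{-1/6}$. Nine tenths of the triplets are clean and agree with the metric $ee^\top$:
$$u_t=\epsilon e+p_t,\qquad v_t=p_t'.$$
In the remaining tenth, the supposedly similar point is an outlier:
$$u_t=p_t,\qquad v_t=10\epsilon e+2p_t'.$$

**Proposition 4.** *As $N\to\infty$, $\sup_{\lambda>0}\cos(\Pi(M_*),ee^\top)\to0$. In contrast, if $\lambda=1/N$, $m\to\infty$ and $m\le N^{1/4}$, then $\cos(\Pi(\widehat M),ee^\top)\to1$.*

The reason is that $sI$ costs $\lambda ms^2/2$ in the projected problem and $\lambda ds^2/2$ in the original one. The projected problem uses this cheap direction to satisfy the outliers, which then receive almost no weight.

### 4.3 Effect of the Number of Projections

Now let $u_t=p_t$ and $v_t=p_t'$ for all $t$, and put $\gamma_m=\cos(\Pi(\widehat M),\Pi(M_*))$.

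**Proposition 5.** *There are $\lambda_N>0$ such that, for any choice of $\lambda\le\lambda_N$, as $N\to\infty$:*

1. *$\gamma_m\to1$ if $m=o(\sqrt N/\log^2N)$;*
2. *$\Pr(\gamma_m\le0.78)\to1$ if $m=\lceil1.1\sqrt N\rceil$;*
3. *$\gamma_m\to1$ if $m/(N\log N)\to\infty$.*

Thus success with few projections and recovery with many can be separated by a range in which the approximation fails.

## 5. Conclusion

With few projections, DuRP acts as a reweighting rule whose weights come from a small noise-injected problem. This gives a mechanism for its reported insensitivity to $m$ and identifies an implicit regularization that differs from a ridge penalty. Our bounds concern exact dual optima and have unoptimized constants, so they do not certify the original experiments numerically. The range of $m$ is sharp up to logarithms in the setting described after Theorem 2. The optimal powers of $\eta$ remain open.

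## Appendix A. Proof of Theorem 1

Besides Gaussian concentration and Hermite expansions, we use two published results.

**Fact 1** (Carbery and Wright, 2001). If $p\ne0$ is a polynomial of degree at most $k$ in a standard Gaussian vector, then $\Pr\big(|p|\le x(\mathbb Ep^2)^{1/2}\big)\le Ckx^{1/k}$ for $x>0$.

**Fact 2** (Tropp, 2015, Theorem 4.1.1). A centered Gaussian $n_1\times n_2$ matrix $\mathcal G$ satisfies $\Pr(\|\mathcal G\|_{\rm op}\ge x)\le(n_1+n_2)e^{-x^2/(2v)}$, where $v=\max(\|\mathbb E\mathcal G^\top\mathcal G\|_{\rm op},\|\mathbb E\mathcal G\mathcal G^\top\|_{\rm op})$.

Write $\sqrt mR=Y+Z$ with $Y=\sqrt mR_V$. Then $Z$ is standard Gaussian in $V^\perp\otimes\mathbb R^m$ and independent of $Y$. Put $K_t=Y^\top B_tY$, $J_t=QB_tY$ and
$$X_t=\frac m{w_t}\widehat A_t=K_t+J_t^\top Z+Z^\top J_t+Z^\top D_tZ.$$
Since $J_t=P_tJ_t$ and $D_t=P_tD_tP_t$, the matrix $X_t$ depends on $Z$ only through $P_tZ$.

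For symmetric $B$ and a standard Gaussian matrix $G$ with $m$ columns,
$$\mathbb E\|G^\top BG\|_F^2=m(m+1)\|B\|_F^2+m(\operatorname{tr}B)^2,\tag{3}$$
where the last term is the squared norm of the mean. Compressions of $B_t$ have rank at most two, so
$$\mathbb E\sum_t\pi_t\big(\|K_t\|_F^2+m\|J_t\|_F^2\big)\le4m^2\theta.\tag{4}$$

Finally, if each vector $y_t$ lies in the range of an orthogonal projector $\Gamma_t$, then
$$\Big|\sum_t\pi_ty_t\Big|^2\le\Big\|\sum_t\pi_t\Gamma_t\Big\|_{\rm op}\sum_t\pi_t|y_t|^2.\tag{5}$$
This is Cauchy–Schwarz applied to $\sum_t\pi_t\langle y_t,\Gamma_tx\rangle$ for unit vectors $x$.

Lemma 6 below reduces the theorem to a residual and a small-ball quantity. Lemmas 7 and 8 bound the residual, and Lemma 9 bounds the small-ball quantity.

### A.1 A Deterministic Comparison

For $h>0$ and symmetric $T$ with $\|T\|_F=1$, let
$$f_T=\sum_t\pi_t\big(h-|\langle T,X_t\rangle|\big)_+.$$

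**Lemma 6.** *Let $S_0$ be symmetric, and suppose $\beta_t=-\ell'(\langle S_0,\widehat A_t\rangle)$ exists for all $t$. Put $\Xi=\sum_t\pi_t\beta_tX_t-(m\lambda/\bar w)S_0$. Then*
$$h\|\widehat\beta-\beta\|_1\le\|\Xi\|_F+\sup_Tf_T.$$

*Proof.* If $\widehat S=S_0$, then $\widehat\beta=\beta$. Otherwise let $T$ be the unit matrix in the direction of $\widehat S-S_0$, and put $\Delta=\widehat\beta-\beta$ and $z_t=\langle T,X_t\rangle$. By (2),
$$0\le\frac{m\lambda}{\bar w}\langle T,\widehat S-S_0\rangle=\sum_t\pi_t\Delta_tz_t+\langle T,\Xi\rangle.$$
Monotonicity of $\partial\ell$ gives $\Delta_tz_t\le0$ for every $t$. Hence $\sum_t\pi_t|\Delta_t||z_t|\le\|\Xi\|_F$. Since $|\Delta_t|\le1$, we have $h|\Delta_t|\le|\Delta_t||z_t|+(h-|z_t|)_+$. Averaging over $t$ finishes the proof. ∎

### A.2 The Residual

**Lemma 7.** *Fix $Y$. Let $\xi_t$ be square-integrable vector-valued functions of $P_tZ$ with no Hermite components of degree below $j\ge1$. Then*
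$$\mathbb E_\perp\Big|\sum_t\pi_t\xi_t\Big|^2\le\omega_j\sum_t\pi_t\mathbb E_\perp|\xi_t|^2.$$
*If $b_t$ are centered scalar functions of $P_tZ$ with $|b_t|\le1$, then $\mathbb E_\perp\|\sum_t\pi_tb_tB_t\|_F^2\le\zeta^2$.*

*Proof.* Identify the Hermite components of degree $k$ isometrically with symmetric tensors in $(V^\perp\otimes\mathbb R^m)^{\otimes k}$. The degree-$k$ component of $\xi_t$ lies in the range of $P_t^{\otimes k}\otimes I$. Apply (5) in each degree and sum. Here $\omega_k$ is nonincreasing in $k$, because $P_t^{\otimes(k+1)}\preceq P_t^{\otimes k}\otimes I$.

For the second claim, the sums involving $B_t-D_t$ and $D_t$ are orthogonal. The first contributes at most $\omega_1\theta$. In the second, the degree-$k$ component of $b_tD_t$ lies in the range of $P_t^{\otimes(k+2)}\otimes I$, and $k\ge1$. So it contributes at most $\omega_3$. ∎

**Lemma 8.** *If each $\beta_t\in[0,1]$ is a function of $(Y,P_tZ)$, then*
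$$\mathbb E\Big\|\sum_t\pi_t\big(\beta_tX_t-\mathbb E_\perp[\beta_tX_t]\big)\Big\|_F^2\le C(m\omega_1+m^2\sigma^2+m^2\zeta^2).$$

*Proof.* Put $\bar\beta_t=\mathbb E_\perp\beta_t$ and $b_t=\beta_t-\bar\beta_t$. Split
$$\beta_tX_t=\beta_t(K_t+J_t^\top Z+Z^\top J_t)+\bar\beta_tZ^\top D_tZ+b_tZ^\top D_tZ.$$
After centering and averaging, the first term contributes at most $Cm^2\omega_1\theta$, by Lemma 7 and (4). The second contributes at most $2m^2\sigma^2$, by (3) applied to $\sum_t\pi_t\bar\beta_tD_t$.

The third term has second moment at most $4m^2$. By Lemma 7, its components of degree at least three contribute at most $4m^2\omega_3$. It remains to show that its components of degree at most two have total squared norm at most $Cm$, since Lemma 7 then bounds their contribution by $Cm\omega_1$.

Diagonalize $D_t$, which has rank at most two and unit Frobenius norm. It suffices to treat $b_txx^\top$, where $x\in\mathbb R^m$ consists of $m$ of the standard Gaussian coordinates of $P_tZ$. The orthonormal Hermite polynomials in the coordinates of $P_tZ$ satisfy
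$$x_i\psi_\alpha=\sqrt{\alpha_i+1}\,\psi_{\alpha+e_i}+\sqrt{\alpha_i}\,\psi_{\alpha-e_i}.$$
So, for $\alpha$ of degree at most two, $\mathbb E_\perp[b_tx_ix_j\psi_\alpha]$ is a sum of at most four bounded multiples of coefficients $\mathbb E_\perp[b_t\psi_\gamma]$. Each corresponds to a two-step path from $\alpha$ to $\gamma$ that raises or lowers coordinate $j$ and then coordinate $i$.

Two lowering steps force $\gamma=0$, whose coefficient vanishes. For any other $\gamma$, count the paths backwards. A raising step can be undone in at most four ways, and a lowering step in at most $m$ ways. Hence $\gamma$ occurs for at most $Cm$ choices of $(\alpha,i,j)$. Parseval's identity bounds the total by $Cm\,\mathbb E_\perp b_t^2\le Cm$. ∎

### A.3 A Uniform Small-Ball Estimate

**Lemma 9.** *Let $\eta_1=\sqrt{(r+1)/\delta}\,L^2(\sqrt{m\omega_1}+m\sigma+m\sqrt{\omega_1\theta})$, and suppose $\eta_1^{2/3}\le h\le1$. With probability at least $1-\delta/2$,*
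$$\sup_Tf_T\le Ch^{3/2}.$$

*Proof.* Since $\omega_1\ge1/d$, the hypothesis gives $m\le d$, $m^2\theta/\delta\le d$ and $h\ge d^{-1/3}$. With probability at least $1-\delta/4$, the sum in (4) is at most $16m^2\theta/\delta$. Fix such a $Y$, and regard $f_T$ as a function of $Z$.

*Step 1: a good set.* Consider the Gaussian operator $b\mapsto\sum_t\pi_tb_tD_tZ$ on $L^2(\pi)$. It vanishes on the orthogonal complement of a fixed subspace of dimension at most $d^2$. Its two variances are controlled by
$$\mathbb E\Big\|\sum_t\pi_tb_tD_tZ\Big\|_F^2\le m\sigma^2\|b\|_2^2,$$
$$\mathbb E\sum_t\pi_t\langle D_tZ,W\rangle^2=\sum_t\pi_t\|D_tW\|_F^2\le\omega_1\|W\|_F^2,$$
where we used $D_t^2\preceq P_t$. Also, (5) gives $\|\sum_t\pi_tb_tJ_t\|_F^2\le16m\omega_1\theta/\delta$ for $b\in[-1,1]^N$.

Put $\Lambda=C\big(\sqrt{L(m\sigma^2+\omega_1)}+\sqrt{m\omega_1\theta/\delta}\big)$ with $C$ large enough. By Fact 2 and Markov's inequality, the set
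$$\mathcal K=\Big\{Z:\ \|Z\|_F\le\frac{4d^2}\delta,\ \ \max_{b\in[-1,1]^N}\Big\|\sum_t\pi_tb_t(J_t+D_tZ)\Big\|_F\le\Lambda\Big\}$$
has probability at least $1-\delta/(8d)$.

The function $z\mapsto(h-|z|)_+$ is $1$-Lipschitz. So for any $Z,Z'$ there is $b\in[-1,1]^N$ with
$$f_T(Z)-f_T(Z')=\Big\langle\sum_t\pi_tb_t\big(2J_t+D_t(Z+Z')\big),\,(Z-Z')T\Big\rangle.$$
For $Z,Z'\in\mathcal K$, this is at most $2\Lambda\|(Z-Z')T\|_F$.

*Step 2: extension.* Define
$$g_T(Z)=\min\Big\{h,\ \inf_{Z'\in\mathcal K}\big(f_T(Z')+2\Lambda\|(Z-Z')T\|_F\big)\Big\}.$$
Then $g_T=f_T$ on $\mathcal K$, and the following hold everywhere:

- (i) $|g_T(Z)-g_T(Z')|\le2\Lambda\|(Z-Z')T\|_F$.
- (ii) $g_{O^\top TO}(ZO)=g_T(Z)$ for every orthogonal $O$ fixing $H$ pointwise. Indeed, $YO=Y$ and $\mathcal KO=\mathcal K$.
- (iii) $|g_T(Z)-g_{T'}(Z)|\le(d/\delta)^C(1+\|Z\|_F)\|T-T'\|_F$. Indeed, $\Lambda\le C$, and $\sum_t\pi_t\|X_t\|_F\le(d/\delta)^C$ on $\mathcal K$.

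The quadratic part of $\langle T,X_t\rangle$ has matrix $T\otimes D_t$, so $\langle T,X_t\rangle$ has variance at least $2$. Fact 1 gives $\mathbb E_\perp f_T\le Ch^{3/2}$. Therefore
$$\mathbb E_\perp g_T\le Ch^{3/2}+h/d\le C'h^{3/2}.\tag{6}$$

*Step 3: exposure along eigenvectors.* For a subspace $F\subseteq\mathbb R^m$ with projector $P_F$, let
$$g_T^F(Z)=\mathbb E_G\,g_T\big(ZP_F+G(I-P_F)\big),$$
where $G$ is an independent copy of $Z$.

Put $F_{-1}=\{0\}$. For $0\le j\le\lceil\log_2m\rceil$, let $F_j$ be spanned by $H$ and the $\min(2^j,m)$ eigenvectors of $T$ with the largest absolute eigenvalues. Then
$$g_T-\mathbb E_\perp g_T=\sum_j\big(g_T^{F_j}-g_T^{F_{j-1}}\big).\tag{7}$$

Let $\Theta_j$ be the set of triples $(F,F',T)$ with $\|T\|_F=1$ and
$$F+H\subseteq F',\qquad\dim F'\le l_j:=r+2^j,\qquad\|(I-P_F)T\|_{\rm op}\le2^{(1-j)/2}.$$
The $k$-th largest absolute eigenvalue of $T$ is at most $k^{-1/2}$, so $(F_{j-1},F_j,T)\in\Theta_j$.

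Fix a triple in $\Theta_j$ and condition on $ZP_F$. The increment $g_T^{F'}-g_T^F$ is a centered function of $Z(P_{F'}-P_F)$. By (i), its Lipschitz constant is at most $2\Lambda\,2^{(1-j)/2}$. Gaussian concentration gives
$$\Pr\big(g_T^{F'}-g_T^F>x\big)\le\exp\big(-2^jx^2/(16\Lambda^2)\big).\tag{8}$$

*Step 4: level $j$ has only $O(ml_j)$ parameters.* For each triple in $\Theta_j$, choose an orthogonal matrix $U=(W,W_\perp)$ such that:

- the columns of $W$ span $F'$;
- its first $\dim F$ columns span $F$;
- $W_\perp^\top TW_\perp$ is diagonal.

Encode the triple by the two dimensions, $W$ and $U^\top TU$. This takes at most $3ml_j$ real numbers in $[-1,1]$. For each pair of dimensions, keep one triple from every occupied cell of a grid of mesh $\varepsilon$.

Suppose triples $1$ and $2$ share a cell. Complete $W_2$ to an orthogonal matrix $\widetilde U_2$ using the polar factor of $(I-W_2W_2^\top)W_{\perp,1}$. For $\varepsilon\le c/m$, we have $\|\widetilde U_2-U_1\|_{\rm op}\le Cm\varepsilon$.

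The matrix $\widetilde T_2=\widetilde U_2(U_2^\top T_2U_2)\widetilde U_2^\top$ is a conjugate of $T_2$ by an orthogonal matrix fixing $F_2'$ pointwise. By (ii) and rotation invariance of $G$, replacing $T_2$ by $\widetilde T_2$ leaves the increment of triple $2$ unchanged as a function of $Z$.

Now $\|\widetilde T_2-T_1\|_F\le Cm\varepsilon$, and corresponding projectors of the two triples differ by at most $Cm\varepsilon$. By (i) and (iii), the two increments differ on $\mathcal K$ by at most $(d/\delta)^C\varepsilon$. Choose $\varepsilon=(\delta/d)^{C'}$ so that this is at most $1/d$. We have then kept at most $\exp(Cml_jL)$ triples.

Apply (8) and a union bound over these triples and over the at most $d$ levels. Outside an event of probability $\delta/4$, we have $Z\in\mathcal K$, and every increment at every level $j$ is at most
$$C\Lambda2^{-j/2}\sqrt{ml_jL}+1/d.$$
There are $O(L)$ levels, so (7) gives
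$$\sup_T(g_T-\mathbb E_\perp g_T)\le C\Lambda\sqrt{mL}\,(\sqrt r+L)+CL/d\le C\eta_1\le Ch^{3/2}.$$
Together with (6), this proves the lemma. ∎

### A.4 Completing the Proof

If $S\ne0$, then $\langle S,X_t\rangle$ is a nonconstant polynomial in $Z$, so it almost surely avoids the countably many kinks of $\ell$. If $S=0$, admissibility applies. Thus $\beta^\circ$ is well defined, and by dominated convergence the surrogate objective is differentiable. Its optimality condition is
$$\lambda S^\circ=\frac1N\sum_t\mathbb E_\perp[\beta_t^\circ\widehat A_t].\tag{9}$$

For $S_0=S^\circ$, the residual $\Xi$ of Lemma 6 is therefore the sum in Lemma 8. By Markov's inequality, $\|\Xi\|_F\le C\eta$ with probability at least $1-\delta/4$. If $\eta\le1$, take $h=\eta^{2/3}$ and note that $\eta_1\le\eta$. Lemmas 6 and 9 give $\|\widehat\beta-\beta^\circ\|_1\le C\eta^{1/3}$. If $\eta>1$, this bound is trivial.

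Finally,
$$\frac\lambda{\bar w}(\widehat M-M^\circ)=\sum_t\pi_t(\widehat\beta_t-\beta_t^\circ)B_t+\sum_t\pi_t(\beta_t^\circ-\phi_t)B_t.$$
The first sum has norm at most $\sigma_+\|\widehat\beta-\beta^\circ\|_2\le\sigma_+\|\widehat\beta-\beta^\circ\|_1^{1/2}$. By Lemma 7, the second has norm at most $2\zeta/\sqrt\delta$ with probability at least $1-\delta/4$. Nonexpansiveness of $\Pi$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

Here $X_t=Z^\top D_tZ$. Put $\bar D=\sum_t\pi_tD_t=\bar A/\bar w$.

**(a)** We may assume $\eta_0\le1$. Apply Lemma 6 with $S_0=0$, so that $\Xi=\beta_0Z^\top\bar DZ$. By (3),
$$\mathbb E\|Z^\top\bar DZ\|_F^2\le2m^2\sigma^2+m\tau^2.$$
Hence $\|Z^\top\bar DZ\|_F\le C\eta_0$ with probability at least $1-\delta/2$. Lemma 9 with $h=\eta_0^{2/3}$ gives the first bound, and the definition of $\sigma$ gives the second. Neither event depends on $\lambda$ or $\ell$.

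**(b)** Let $\Phi_1,\dots,\Phi_n$ be an orthonormal basis of the traceless symmetric $m\times m$ matrices. Then $m^2/2\le n\le m^2$, and rotation invariance gives $\sum_i\Phi_i^2=(n/m)I$.

Let $T$ be the traceless part of $Z^\top\bar DZ$. We have $\mathbb E\|T\|_F^2=2n\nu^2$. Fact 1, applied to the quartic polynomial $\|T\|_F^2$, gives $\|T\|_F\ge c_1m\nu$ with probability at least $0.95$, for an absolute constant $c_1>0$.

With $z=\operatorname{vec}Z$,
$$\langle T,X_t\rangle=\sum_i\big(z^\top(\Phi_i\otimes\bar D)z\big)\big(z^\top(\Phi_i\otimes D_t)z\big).$$
For traceless symmetric $\Psi,\Psi'$, Wick's formula reads
$$(z^\top\Psi z)(z^\top\Psi'z)=I_4(\Psi\otimes\Psi')+4I_2(\Psi\Psi')+2\langle\Psi,\Psi'\rangle.$$
Here $I_k(\mathcal T)$ is the degree-$k$ Wick polynomial with coefficient tensor $\mathcal T$, and $\mathbb EI_k(\mathcal T)^2\le k!\|\mathcal T\|_F^2$. It follows that
$$\mathbb E\langle T,X_t\rangle^2\le24n\nu^2+\frac{32n^2}m\|\bar DD_t\|_F^2+4n^2\langle\bar D,D_t\rangle^2.$$
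The $\pi$-average of the right side is at most $Cm^4\nu^2(m^{-2}+\omega_1/m+\sigma^2)$. So, with probability at least $0.95$,
$$\Big(\sum_t\pi_t\langle T,X_t\rangle^2\Big)^{1/2}\le Cm^2\nu\,(\sigma+\omega_1+1/m).\tag{10}$$

Comparison with $S=0$ gives $\lambda\|\widehat S\|_F^2\le2$. By (2),
$$\sum_t\pi_t(1-\widehat\beta_t)\langle T,X_t\rangle=\|T\|_F^2-\frac{m\lambda}{\bar w}\langle T,\widehat S\rangle\ge\|T\|_F\Big(\|T\|_F-\frac{m\sqrt{2\lambda}}{\bar w}\Big).$$
If $\lambda\le c_1^2\|\bar A\|_F^2/8$, the right side is at least $c_1^2m^2\nu^2/2$. Cauchy–Schwarz and (10) finish the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 3

Constants may depend on $q$. We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1): independent PSD $n\times n$ matrices $G_t$ with $\|G_t\|_{\rm op}\le b$ satisfy
$$\mathbb E\Big\|\sum_tG_t\Big\|_{\rm op}\le2\Big\|\sum_t\mathbb EG_t\Big\|_{\rm op}+b\log n.$$

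**(a)** Take $V=\{0\}$. Call a triplet good if the Gram matrix of $(u_t,v_t)$ is within $0.1$, in operator norm, of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Since $\|\Sigma_W\|_F^2\le\rho$, Bernstein's inequality for Gaussian quadratic forms bounds the probability of failure by $Ce^{-c/\rho}=o(1/N)$. So all triplets are good with probability tending to one. A good triplet has $w_t\asymp1$ and $P_t\preceq2(u_tu_t^\top+v_tv_t^\top)$.

Let $M$ be symmetric with $\|M\|_F=1$. Given the two classes $a,a'$, the variable $\langle M,A_t\rangle$ has mean $(\mu_a-\mu_{a'})^\top M(\mu_a-\mu_{a'})=O(\rho)$ and variance $O(\rho^2)$. Also, $\|\mathbb E(u_tu_t^\top+v_tv_t^\top)\|_{\rm op}=O(\rho)$.

Apply the Chernoff bound to $\operatorname{vec}(A_t)\operatorname{vec}(A_t)^\top$ and to $P_t$, each multiplied by the indicator that triplet $t$ is good. As $(\log d)/N=o(\rho^2)$, we obtain $\sigma,\omega_1=O_P(\rho)$.

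Direct calculation gives
$$\mathbb EA_t=\frac{2q}{q-1}\Sigma_B,\qquad\|\Sigma_B\|_F\ge\rho/q,\qquad\operatorname{tr}\Sigma_B\le\rho.$$
The Frobenius norm and the trace of $\bar A-\mathbb EA_t$ are both $O_P(N^{-1/2})=o_P(\rho)$. Hence, for each fixed $\delta$,
$$\eta_0=O_P(\sqrt{m\rho}\,\log^2d)=o_P(1).$$
Theorem 2(a) yields $\sup_\lambda\|\lambda\widehat M-\mathbb EA_t\|_F=o_P(\rho)$. The same holds after applying $\Pi$, because $\mathbb EA_t$ is PSD.

Let $P_R$ project onto the range of $R$. For every $S\neq0$,
$$\cos(RSR^\top,\Sigma_B)\le\frac{\|P_R\Sigma_BP_R\|_F}{\|\Sigma_B\|_F}\le\frac q\rho\operatorname{tr}(P_R\Sigma_B).$$
The right side has mean at most $qm/d\le qm\rho\to0$.

**(b)** Apply the same argument to the residuals $(Qu_t,Qv_t)$, which are centered and isotropic. It gives $w_t\asymp1$ for all $t$ with probability tending to one, and
$$\sigma^2=O_P\Big(\frac1{d^2}+\frac{\log d}N\Big),\qquad\omega_1=O_P\Big(\frac1d+\frac{\log d}N\Big),\qquad\sigma_+=O_P(\rho).$$

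For a good triplet, $P_t\preceq(C/d)\sum_{a=1}^3g_ag_a^\top$, where the $g_a$ are the three independent standard Gaussian noise vectors. Wick's formula gives
$$\mathbb E\langle\mathcal T,g_a\otimes g_{a'}\otimes g_{a''}\rangle^2\le15d\|\mathcal T\|_F^2$$
for all indices, repeated or not. The Chernoff bound then gives $\omega_3=O_P(d^{-2}+(\log d)/N)$.

The components of $u_t$ and $v_t$ in $V$ have mean squared length $O(\rho)$, so $\theta=O_P(\rho)$. Therefore
$$\sigma+\zeta+\omega_1=O_P\Big(\sqrt{\rho/d}+\sqrt{(\log d)/N}\Big)=o_P(\rho).$$
The bound on $m$ now gives $\eta=O_P(\log^{-1/4}d)$, and Theorem 1 proves the claim. ∎

### C.2 Proof of Proposition 4

We have
$$\langle A_s,A_t\rangle=\epsilon^4y_sy_t+g_t\mathbf 1\{s=t\},$$
where $(y_t,g_t)=(1,\,2+2\epsilon^2)$ for clean triplets and $(-100,\,17+800\epsilon^2)$ for outliers.

*The exact solution.* By the dual optimality conditions, $M_*=\sum_ta_tA_t$, where $a\ne0$ and $a_t$ is the projection of $(1-\epsilon^4y_t\,y^\top a)/g_t$ onto $[0,1/(\lambda N)]$. Thus $a$ takes two values, $a_{\rm cl}$ and $a_{\rm out}$.

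Suppose $y^\top a>0$. For large $N$ we have $g_{\rm out}\le9g_{\rm cl}$, and the formula gives $a_{\rm cl}\le9a_{\rm out}$. Then $y^\top a\le(8.1-10)Na_{\rm out}\le0$, a contradiction. Hence $e^\top M_*e=\epsilon^2y^\top a\le0$.

Deleting the cross terms between $e$ and $e^\perp$ changes $M_*$ by $O(\epsilon|a|)$ in Frobenius norm. The PSD part of the remaining matrix is $\sum_ta_tp_tp_t^\top$, which has norm $|a|$ and is orthogonal to $ee^\top$. The cosine is therefore $O(\epsilon)$, uniformly in $\lambda$.

*DuRP.* Take $V=\{0\}$. All $w_t$ are of order one, and the Gram matrix above gives $\sigma=O(\epsilon^2)$. For $s\ne t$, we have $\|P_sP_t\|_{\rm op}=O(\epsilon^2)$.

The number $\omega_j$ equals the norm of the block matrix $[\sqrt{\pi_s\pi_t}\,P_s^{\otimes j}P_t^{\otimes j}]_{s,t}$. Bounding it by row sums of block norms gives $\omega_j=O(\epsilon^{2j}+1/N)$ for $j\le3$. So $\zeta=O(\epsilon^3)$ and $\eta\to0$. Theorem 1 gives
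$$\lambda\|\Pi(\widehat M)-\Pi(M^\circ)\|_F=o_P(\epsilon^2).$$

Write $S^\circ=sI$ and $z_t=\operatorname{tr}\widehat A_t$. As $m\to\infty$, $z_t$ tends in $L^2$ to $0$ for clean triplets and to $-3$ for outliers. Comparison with $s=0$ gives $|\lambda ms|\le\sqrt{2\lambda m}\to0$. Taking the trace in (9) now shows that $\phi_{\rm out}\to0$.

For a clean triplet, the central limit theorem and $\epsilon^2\sqrt m\to0$ give
$$\phi_{\rm cl}=\Pr(sz_t<1)\ge\min\{\Pr(z_t\ge0),\Pr(z_t\le0)\}\to1/2.$$
Finally, in Frobenius norm,
$$\lambda M^\circ=\epsilon^2(0.9\phi_{\rm cl}-10\phi_{\rm out})\,ee^\top+O(N^{-1/2}).$$
Since $N^{-1/2}=\epsilon^3$, the claim follows. ∎

### C.3 Proof of Proposition 5

The $A_t$ are orthogonal and have equal norms, so $M_*$ is a positive multiple of $\bar A$. Also, $\Pi(\widehat M)$ is proportional to $\sum_t\widehat\beta_tp_tp_t^\top$. Hence
$$\gamma_m=\|\widehat\beta\|_1/\|\widehat\beta\|_2.$$
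Here $\sigma=N^{-1/2}$, $\omega_1=1/N$ and $\tau=0$, so Theorem 2(a) gives the first claim.

The third claim follows from Theorem 1 of Qian et al. (2015a). For data of rank $k$ and $\varepsilon\le1/6$, it bounds $\|\Pi(\widehat M)-\Pi(M_*)\|_F$ by $6\varepsilon\|M_*\|_F$ with probability at least $1-\delta$, provided $m\ge Ck\log(2k/\delta)/\varepsilon^2$. Here $k=2N$ and $\|M_*\|_F=\sqrt2\|\Pi(M_*)\|_F$.

For the second claim, let $n=m(m+1)/2\sim0.605N$. The $\widehat A_t$ are independent, identically distributed and symmetric about the origin in an $n$-dimensional space. Their law gives zero mass to every affine hyperplane, because $\langle S,\widehat A_t\rangle$ is a nonconstant polynomial for $S\ne0$.

By Wendel (1962), some $S$ makes all margins positive with probability
$$\Pr\big(\mathrm{Bin}(N-1,1/2)\le n-1\big)\to1.$$
On this event, consider the minimizer of $\|S\|_F^2/2$ subject to all margins being at least one. It satisfies (2) as soon as $1/(\lambda N)$ exceeds all its Lagrange multipliers. Choose $\lambda_N$ so small that this holds with probability tending to one.

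Then $\widehat\beta_t>0$ only if $\langle\widehat S,\widehat A_t\rangle=1$. Almost surely, no affine hyperplane contains $n+1$ of the $\widehat A_t$. So at most $n$ weights are nonzero, and Cauchy–Schwarz gives $\gamma_m\le\sqrt{n/N}<0.78$ for large $N$. ∎
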